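\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{On the Largest Tractable Systems of Vertex Requisitions in the Travelling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract:} In the Travelling Salesman Problem with Vertex Requisitions, each of the $n$ positions of a tour has a list of at most $k$ admissible vertices. A system of lists with few feasible solutions is easy for all arc weights. We ask how many feasible solutions an easy system can have. Let $\kappa=\min\{k,n/2\}$. Fixing every second position gives a system with about $(\kappa/\ee)^{n/2}$ solutions, which reduces to the assignment problem. We prove that this number cannot be improved by a factor $\ee^{\varepsilon n}$ for any $\varepsilon>0$. Namely, for asymmetric weights and $k\ge n^{\varepsilon}$, no sequence of systems with at least $\ee^{\varepsilon n}(\kappa/\ee)^{n/2}$ solutions for all large $n$ is solvable in polynomial time, unless NP~$\subseteq$~P/poly. Without complexity assumptions, every system with that many solutions requires linear extended formulations of size $2^{k^{\Omega(1)}}$, provided that $n$ is large and $k$ exceeds a power of $\log n$ depending on $\varepsilon$.

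\section{INTRODUCTION}

\noindent The {\sc Travelling Salesman Problem} (TSP) asks for a Hamiltonian circuit of least weight in a complete digraph on $n$ vertices. In the {\sc TSP with Vertex Requisitions} (TSPVR), due to A.I.~Serdyukov~\cite{S78,S85}, the vertex in position $i$ of the tour has to be taken from a prescribed set $X^i$. We call $(X^1,\dots,X^n)$ a {\em $k$-system} if all these sets have at most $k$ elements.

In scheduling, the requisitions describe a technology and the weights are setup times, which may change while the technology stays the same. In local search, the requisitions describe a neighborhood of a tour. In both settings one would like to know which systems are easy for all weights.

A.I.~Serdyukov~\cite{S78} showed that the problem is NP-hard for $k=2$, although almost all feasible 2-systems have few solutions. A.V.~Eremeev and Yu.V.~Kovalenko~\cite{EK} solved almost all feasible 2-systems in linear time, using the cycles of a bipartite graph and the contacts between them. In these papers a system is easy because its solutions are few. We ask the converse question: {\em how many feasible solutions force a $k$-system to be hard?}

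A $k$-system can have $(k/\ee)^n$ solutions and more. The assignment neighborhood of V.I.~Sarvanov and N.N.~Doroshko~\cite{SD} yields easy $k$-systems with about
\[
M(n,k)=(\kappa/\ee)^{n/2},\qquad \kappa=\min\{k,n/2\},
\]
solutions. For arbitrary neighborhoods, V.G.~Deineko and G.J.~Woeginger~\cite{DW} asked whether $(\alpha n)!$ tours with $\alpha>1/2$ can be searched in polynomial time. The closest published upper bound known to us is that of G.~Gutin and A.~Yeo~\cite{GY}. It excludes $\beta(n-c)!$ tours for constants $\beta>0$ and $c$, unless NP~$\subseteq$~P/poly, and it excludes no $k$-system with $k\le n/2$.

In this paper we determine the threshold for $k$-systems, including the constant in the base of the exponent. For $k\ge n^\varepsilon$, {\em every} $k$-system with $\ee^{\varepsilon n}M(n,k)$ solutions encodes NP-hard problems of size $n^{\Omega(1)}$ by its asymmetric arc weights alone. For example, with $k=n^{0.1}$ hardness sets in at about $n^{0.05n}$ tours, far below the sizes considered in~\cite{DW,GY}. With $k=n$ it sets in at $\ee^{\varepsilon n}\lfloor n/2\rfloor!$ tours. An unconditional bound for linear programming models holds already for polylogarithmic $k$.

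Section~\ref{sec:form} states the main theorem. Section~\ref{sec:blocks} describes a decomposition of the bipartite graph of a system. Section~\ref{sec:frame} uses it to find a certain structure in every system above the threshold, and Section~\ref{sec:red} builds a reduction on this structure. Sections~\ref{sec:ls} and~\ref{sec:lp} derive the consequences for local search and linear programming. Section~\ref{sec:concl} lists open questions. Two graph lemmas are proved in the appendix.

\section{PROBLEM FORMULATION AND MAIN RESULT}\label{sec:form}

\noindent Let $X$ be a set of $n$ vertices, let $X^1,\dots,X^n\subseteq X$ be a $k$-system, and let $k\le n$. The positions $1,\dots,n$ are taken modulo $n$. A {\em feasible solution} is a bijection $f$ from positions to vertices with $f(i)\in X^i$ for all $i$. Its tour consists of the arcs $(f(i),f(i+1))$, and TSPVR asks for a feasible tour of least weight.

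As in~\cite{S78,EK}, feasible solutions are the perfect matchings of the bipartite graph $\bar G$ with edges $\{i,x\}$, $x\in X^i$. Both positions and vertices are called {\em nodes}, and the word {\em neighbor} always refers to $\bar G$ or its subgraphs. Positions $i$ and $i+1$ are {\em consecutive}. A set of positions is {\em sparse} if no two of them are consecutive.

We use two classical bounds for a bipartite graph with $m$ nodes on each side. If all degrees on one side are at most $d$, it has at most $(d!)^{m/d}$ perfect matchings~\cite{Br}. If it is $d$-regular, it has at least $d^m m!/m^m\ge(d/\ee)^m$ perfect matchings~\cite{Eg,Fa}.

To obtain a large easy system, give each odd position a single vertex of its own. Join the $m=\lfloor n/2\rfloor$ even positions to the other vertices by a $\min\{k,m\}$-regular graph. This system has at least $M(n,k)/\sqrt n$ solutions. The cost of placing a vertex at an even position does not depend on the other choices, so TSPVR becomes an assignment problem and is solvable in $O(n^3)$ time~\cite{SD}.

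To describe hardness, consider {\em set partitioning instances}: families of equations $\sum_{j\in E}\xi_j=1$ in Boolean variables, where the sets $E$ are nonempty and cover all variables. The {\em size} of an instance is $\sum_E|E|$.

\begin{definition}
A system of requisitions is {\em $t$-universal} if, for every set partitioning instance of size at most $t$, there is a digraph $\Delta$ on $X$ with an arc $\lambda_j$ for each variable $\xi_j$, such that:

{\rm (U1)} for every Hamiltonian circuit of $\Delta$, setting $\xi_j=1$ exactly when the circuit contains $\lambda_j$ gives a solution of the instance;

{\rm (U2)} every solution of the instance is obtained in this way from a feasible tour contained in $\Delta$.
\end{definition}

\begin{theorem}\label{th:main}
For every $\varepsilon>0$ there are $\eta>0$ and $n_0$ with the following property. Let $n\ge n_0$, $k\le n$ and $t=\lfloor k^\eta\rfloor\ge(\log_2 n)^8$. Then every $k$-system with at least $\ee^{\varepsilon n}M(n,k)$ feasible solutions is $t$-universal.
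\end{theorem}

Sections~\ref{sec:blocks}--\ref{sec:red} prove this theorem. Fix $\varepsilon$, choose $0<\gamma<1/4$ so that
\begin{equation}\label{eq:gamma}
\sum_{j\le2\gamma n}\binom nj\le\ee^{\varepsilon n/4}\quad\mbox{for all }n,
\end{equation}
and put $\eta=\gamma/480$. We write
\[
M=M(n,k),\quad L=\log_2n,\quad z=t^2,\quad r=t^3,\quad D=t^4\le k^{4\eta}.
\]
We assume that $t\ge L^8$ and that $n$ is large in terms of $\varepsilon$. Then $k$ is large as well. All asymptotic estimates are uniform over $k$ and over the systems.

\section{DECOMPOSITION INTO BLOCKS}\label{sec:blocks}

\noindent For $k=2$, the algorithm of~\cite{EK} removes nodes of degree one and is left with cycles. We remove nodes of degree at most $D$, guided by a feasible solution $f$, and we also split the graph wherever Hall's condition is nearly tight. The {\em partner} of a node is the node matched to it by $f$. The algorithm maintains disjoint {\em parts}, each containing the partners of its nodes. Below, $N(A)$ is the set of neighbors of $A$ in its own part.

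\medskip
{\bf\textit{Algorithm 1. Finding the blocks of a solution $f$}}

\medskip
{\bf Step 1.} Put all nodes into one part.

{\bf Step 2.} Apply the following rules as long as possible, giving priority to the first. Make all choices by a fixed rule that depends only on the current parts, and discard empty parts.

{\bf Step 2.1} {\it (Removal).} If a node has at most $D$ neighbors in its part, remove it together with its partner.

{\bf Step 2.2} {\it (Splitting).} Suppose that a part with positions $P$ and vertices $Y$ has a nonempty set $A\subseteq P$ with $|N(A)|<\min\{|P|,|A|+r\}$. Take the smaller of the sets $A$ and $Y\setminus N(A)$, and move it with its partners to a new part.

\medskip
The subgraphs induced by the final parts are the {\em blocks} of $f$, and their nodes are {\em rich}. The sequence of states of the algorithm is the {\em run} of $f$. It determines the blocks and the values of $f$ at all non-rich positions. Property (b) below is matching extendability in the sense of~\cite{Pl}.

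\begin{lemma}\label{l:blocks}
{\rm (a)} Every rich node has more than $D$ neighbors in its block.

{\rm (b)} After deleting any $j\le r$ positions and any $j$ vertices, a block still has a perfect matching.

{\rm (c)} There are at most $\ee^{o(n)}D^n$ different runs.

{\rm (d)} Let $B$ and $S$ be disjoint sets of positions. The solutions whose set of rich positions is $B$ and whose restriction to $S$ is prescribed have at most $\ee^{o(n)}D^{n-|B|-|S|}$ different runs.
\end{lemma}

{\bf Proof.} Property (a) holds because Step 2.1 does not apply. Since Step 2.2 does not apply either, after the deletion in (b) a nonempty set $A$ of positions has at least $\min\{|P|,|A|+r\}-j\ge|A|$ neighbors. So Hall's condition holds.

Consider a splitting, and put $A'=Y\setminus N(A)$. This set is nonempty and $N(A')\subseteq P\setminus A$, so $|N(A')|<|A'|+r$. Whichever of $A$ and $A'$ is moved, fewer than $r$ of its neighbors are not its partners. Hence the step has at most $n^r$ outcomes.

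At a splitting all degrees exceed $D$, so $|A|,|A'|>D-r\ge D/2$. Also $|A|+|A'|\le|P|$. Thus both resulting parts have at least $D/2$ positions. The parts that are never split again are disjoint when created, so a run has at most $2n/D$ splittings. They contribute a factor of at most $n^{2rn/D}=2^{2nL/t}=\ee^{o(n)}$.

The runs form a rooted tree. If the product of the numbers of children along every branch of a tree is at most $K$, then the tree has at most $K$ leaves. A removal has at most $D$ outcomes, which gives (c). In (d), the outcome of a removal is known if the selected node lies in $S$ or in the prescribed image of $S$. There are exactly $n-|B|-|S|$ other removals. Q.E.D.

\section{SYSTEMS WITH MANY SOLUTIONS}\label{sec:frame}

\noindent In the easy system above, the positions next to the flexible ones are fixed. We show that above the threshold many positions that follow rich ones can be changed independently of each other.

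\begin{definition}
A {\em frame} consists of the blocks of some solution and of at least $n/L^{11}$ node-disjoint subgraphs of $\bar G$, called {\em pieces}, with at most $L^4$ nodes each. The following conditions are required.

{\rm (F1)} All pieces are of the same one of three kinds: single rich positions; cycles without rich nodes; paths from a rich position to a rich vertex whose interior is nonempty and has no rich nodes.

{\rm (F2)} The positions of each piece form a sparse set. One of them, the {\em port} $i$, is such that $i-1$ is rich and $i-2$ is not in the piece. A cycle also has a position $i'\ne i$ such that $i'-1$ is rich.

{\rm (F3)} Let $Q$ be a union of pieces and of edges of blocks, with at most $z$ nodes. Then every perfect matching of $Q$ extends to a perfect matching of $\bar G$.

{\rm (F4)} Positions of different pieces are at cyclic distance at least three.
\end{definition}

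A cycle is {\em alternating} for a matching if every second edge of the cycle belongs to the matching. The next lemma is proved in the appendix.

\begin{lemma}\label{l:cycles}
If a subgraph of $\bar G$ has at least $\ee^{\varepsilon n/4}$ perfect matchings, then one of them has at least $n/L^6$ node-disjoint alternating cycles in this subgraph, with at most $L^4$ nodes each.
\end{lemma}

\begin{lemma}\label{l:frame}
Every $k$-system with at least $\ee^{\varepsilon n}M$ solutions has a frame.
\end{lemma}

{\bf Proof.} It suffices to find $n/L^6$ pieces satisfying (F1)--(F3). Indeed, each piece violates (F4) with at most $4L^4$ others, so a greedy choice retains at least $n/L^{11}$ pieces.

For a solution $f$, let $p(f)$ be the number of pairs $(i,i+1)$ in which both positions are rich, and let $b(f)$ be the number of pairs in which neither is rich.

\medskip
{\it Case 1: some solution has $p(f)\ge n/L^2$.} Take the second positions of its rich pairs as pieces. Condition (F3) follows from Lemma~\ref{l:blocks}(b), with $f$ used outside the blocks.

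\medskip
From now on assume that $p(f)<n/L^2$ for all $f$. We prepare the other two cases by counting.

{\it Fixing the rich positions.} A run with parameters $p,b$ has $(n+p-b)/2$ rich positions. In the graph induced by the rich nodes, the degrees of positions are therefore at most $(1+o(1))\kappa$. By the bound of~\cite{Br} and Stirling's formula, the number of solutions with this run is at most
\begin{equation}\label{eq:run}
\ee^{o(n)}(\kappa/\ee)^{(n+p-b)/2}\le\ee^{o(n)}Mk^{-b/3}.
\end{equation}
Here we used $\kappa^p\le2^{n/L}$ and $\kappa/\ee\ge k^{2/3}$. By Lemma~\ref{l:blocks}(c), at most $\ee^{o(n)}k^{4\eta n}Mk^{-5\eta n}\le M$ solutions have $b>15\eta n$.

For any other solution, the set of rich positions is determined by the status of position 1 and the locations of the $p+b\le2\gamma n$ pairs with equal status. By~(\ref{eq:gamma}), there is a family $F'$ of at least $\ee^{2\varepsilon n/3}M$ solutions with the same set $B$ of rich positions and with $b\le15\eta n$.

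Let $S$ be the set of positions $i\notin B$ with $i-1,i+1\in B$, and let $R$ be the set of positions outside $B\cup S$. Then $S$ is sparse and $|R|\le2b\le\gamma n/16$. By Lemma~\ref{l:blocks}(d) and~(\ref{eq:run}), the number of members of $F'$ with a prescribed restriction to $S$ is at most
\begin{equation}\label{eq:pattern}
\ee^{o(n)}D^{2b}Mk^{-b/3}\le\ee^{o(n)}M.
\end{equation}

{\it Comparing two solutions.} Fix $f\in F'$. For $f'\in F'$ consider the permutation $\pi=f^{-1}\circ f'$ of the positions. Starting at $u\in B$, follow $\pi$ until it first returns to $B$. This gives a sequence $u,i_1,\dots,i_s,u'$ with $s\ge0$. The path
\[
u,\ f(i_1),\ i_1,\ \dots,\ f(i_s),\ i_s,\ f(u')
\]
in $\bar G$ is called an {\em ear} of $f'$. The ears of $f'$ are node-disjoint. The edges of $f'$ match all nodes of an ear, and the edges of $f$ match its interior. An ear is {\em bad} if $u-1$ or $u+1$ is among $i_1,\dots,i_s$.

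Let us count the solutions $f'\in F'$ with more than $\gamma n/4$ bad ears. Specify the run of $f'$, which determines $\pi$ outside $B$. For each $u\in B$, specify whether its ear is bad and, if so, one of the positions $u\pm1$ lying on it. Follow $\pi^{-1}$ from that position as long as the preimage is outside $B$. This leads to $i_1$ and so determines $f'(u)$. Each remaining position of $B$ has at most $k$ values. The count is at most
\[
\ee^{o(n)}k^{4\eta n}\,3^n\,k^{|B|-\gamma n/4}\le\ee^{O(n)}Mk^{-\gamma n/5}\le M.
\]
Discard these solutions and call the remaining family $F''$. By~(\ref{eq:pattern}), its members have at least $\ee^{\varepsilon n/2}$ different restrictions to $S$.

\medskip
{\it Case 2: $|f'(S)\setminus f(S)|<\gamma n$ for all $f'\in F''$.} By~(\ref{eq:gamma}), there are at most $\ee^{\varepsilon n/4}$ different sets $f'(S)$. So for some $f'\in F''$ the subgraph induced by $S\cup f'(S)$ has at least $\ee^{\varepsilon n/4}$ perfect matchings. Take the blocks of $f'$, and take as pieces the cycles given by Lemma~\ref{l:cycles} in this subgraph.

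Each cycle has at least two positions, and all of them follow rich positions. It has fewer than $n/2$ positions, so it contains some $i$ without containing $i-2$. This gives (F2). For (F3), use Lemma~\ref{l:blocks}(b) in the blocks, the matching from Lemma~\ref{l:cycles} on the positions of $S$ outside $Q$, and $f'$ on $R$.

\medskip
{\it Case 3: $|f'(S)\setminus f(S)|\ge\gamma n$ for some $f'\in F''$.} Take the blocks of $f$. The pieces will be some of the ears of $f'$.

Form a directed multigraph $\Gamma$ on the blocks, in which every ear is an arc from the block of $u$ to the block of $u'$. Each position of $B$ occurs once as $u$ and once as $u'$. So every set of blocks is entered and left by equally many arcs. Call two blocks {\em inseparable} if every set containing exactly one of them is left by at least $2z$ arcs.

Only $o(n)$ ears join blocks that are not inseparable. To see this, choose sets one by one, each left by fewer than $2z$ arcs and each separating two blocks that the earlier sets did not separate. There are at most $n/D$ blocks, so the process stops after at most $n/D$ sets. Every ear in question enters or leaves a chosen set, and there are at most $4zn/D=o(n)$ such ears.

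At least $\gamma n-|R|$ positions $i\in S$ have $\pi(i)\in B$. They are the last interior positions of different ears. From these ears discard
\begin{itemize}
\item at most $|R|$ ears that meet $R$;
\item at most $\gamma n/4$ bad ears;
\item at most $\gamma n/4$ ears with $s>4/\gamma$;
\item the $o(n)$ ears with $u+1\in B$ or with end blocks that are not inseparable.
\end{itemize}
At least $\gamma n/4$ ears remain, and we take them as pieces. Their sets of positions are sparse. In each of them choose an interior position $i$ such that $i-2$ is not interior. We have $i-1\in B$ and $u+1\notin B$, so $i-2\ne u$ and $i$ is a port.

It remains to check (F3). Let $W$ be a perfect matching of $Q$. On each piece contained in $Q$, it uses either the edges of $f$ or the edges of $f'$. Let $\mathcal E$ be the set of pieces of the second type, viewed as arcs of $\Gamma$. Place a unit of supply at the head, and a unit of demand at the tail, of every arc of $\mathcal E$. Delete from $\Gamma$ all ears that meet $Q$, of which there are at most $z$, and give the other arcs capacity one.

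A set of blocks with positive net supply separates two inseparable blocks, so it is still left by at least $z\ge|\mathcal E|$ arcs. By the max-flow min-cut theorem, the demands can be met by at most $z$ arc-disjoint simple paths. Add to $W$ the edges of $f'$ on the ears of these paths, and match the remaining non-rich nodes by $f$. The paths together with $\mathcal E$ form a circulation. Hence in each block the resulting matching covers equally many positions and vertices, at most $2z\le r$ of each. Lemma~\ref{l:blocks}(b) completes it. Q.E.D.

\section{REDUCTION METHOD}\label{sec:red}

\noindent We now show that a system with a frame is $t$-universal. The equations will be represented inside one block. The value of a variable will be carried from one equation to another by a sequence of cycles, each in contact with the next as in 2-TSPVR~\cite{EK}.

\begin{definition}
A {\em hub} is a subgraph $H$ of a block, with a sparse set of positions and minimum degree at least $8z$, that has the following property. If $Z$ is a set of nodes and every node of $H-Z$ has at most $5z$ $H$-neighbors in $Z$, then any two nodes of $H-Z$ are joined in $H-Z$ by a path with at most $L^3$ nodes.
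\end{definition}

The proof of the next lemma is in the appendix.

\begin{lemma}\label{l:hub}
Any graph formed by at least $zL^2n$ edges of blocks and having a sparse set of positions contains a hub.
\end{lemma}

Suppose that pairs of rich nodes $(x_j,y_j)$, $j\in J$, are given. A {\em ring} is a sequence of distinct indices $j_1,\dots,j_{2s}$, where $2\le2s\le3L$, such that each of the pairs
\[
\{y_{j_1},y_{j_2}\},\ \{x_{j_2},x_{j_3}\},\ \dots,\ \{y_{j_{2s-1}},y_{j_{2s}}\},\ \{x_{j_{2s}},x_{j_1}\}
\]
lies in a hub. We call these pairs the {\em joints} of the ring.

\begin{lemma}\label{l:rings}
Let $|J|\ge n/L^{13}$. Let the $x_j$ be distinct positions, and let the $y_j$ be distinct positions or distinct vertices. Then there are at least $|J|/(12L)$ disjoint rings, and $t$ of them have their last joints in a common hub.
\end{lemma}

{\bf Proof.} Any $|J|/4$ of the nodes $x_j$ are incident with at least $D|J|/4$ edges of blocks. All positions can be divided into three sparse sets, and one of these sets carries at least $D|J|/12\ge zL^2n$ of those edges. Lemma~\ref{l:hub} gives a hub whose positions, at least $z$ in number, are among the selected $x_j$. Repeating this, we cover at least $3|J|/4$ of the $x_j$, once each, by at most $|J|/z$ hubs. Do the same for the $y_j$.

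Form a bipartite multigraph on the two families of hubs. An index $j$ is an edge between the hub of $x_j$ and the hub of $y_j$, if both exist. There are at least $|J|/2$ edges and at most $2|J|/z$ hubs. While $|J|/4$ edges remain, there is a subgraph of minimum degree at least three, and hence a cycle of length at most $3L$, possibly of length two. Deleting such cycles one by one, we obtain disjoint rings with at least $|J|/4$ indices in total.

These cycles visit hubs of the first family at least $|J|/8$ times, so one hub lies on at least $z/8\ge t$ of them. Number these cycles starting from that hub. Q.E.D.

\medskip
{\bf Links and chains.} If the pieces of the frame are cycles, call each of them a {\em link}. Otherwise apply Lemma~\ref{l:rings} to the pairs of ends of the pieces, where a single position serves as both ends, and call each resulting ring of pieces a link. In either case there are at least $n/L^{13}$ links, and they have no common pieces.

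In each link select two positions $i\ne i'$: those from (F2) for a cycle, and the ports of two pieces for a ring. The rich positions $x=i-1$ and $y=i'-1$ are the {\em terminals} of the link. By (F2) and (F4), the terminals are distinct and lie outside the pieces. Among the terminals and the positions of pieces, the only consecutive pairs are $(x,i)$, $(y,i')$ and possibly $(y-1,y)$ with $y-1$ in the link of $y$.

Apply Lemma~\ref{l:rings} to the pairs $(x,y)$ of terminals. We obtain a hub $H_0$ and $t$ disjoint rings of links whose last joints lie in $H_0$. Call these rings {\em chains}. The two terminals of the last joint are the {\em ends} of a chain. Both ends are terminals of type $x$.

\medskip
{\bf The subgraph to be built.} Let a set partitioning instance of size at most $t$ be given. For each equation $E$ we will choose a position $\alpha_E$ and a vertex $\beta_E$ of $H_0$, and join them in $H_0$ by internally disjoint paths $P_{E,j}$, $j\in E$.

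For every two successive occurrences of a variable $\xi_j$, say in $E$ and $E'$, reserve a chain. One of its ends will lie on $P_{E,j}$ and the other on $P_{E',j}$. Unreserved chains play no further role. The ends of chains cut each path into at most three {\em segments}.

Arc weights cannot see positions, so a Hamiltonian circuit might enter a vertex as if it stood in one position and leave it as if it stood in another. We prevent this by short subtours, a device familiar from Hamiltonicity reductions such as~\cite{GJT}. A {\em lock} is a path $u,a,v$ in $H_0$ with positions $1\le u<v\le n$, such that the construction uses no position strictly between $u$ and $v$. Note that $v\ge u+2$. Each segment will contain two locks. On the way from $\alpha_E$ to $\beta_E$, one is passed from $u$ to $v$ and the other from $v$ to $u$.

During the construction, a position is {\em forbidden} if it is already used, is consecutive to a used position, or lies in the interval $[u,v]$ of a chosen lock. To {\em join} two nodes of a hub means to add a path of this hub between them, with at most $L^3$ nodes, whose interior avoids used nodes and forbidden positions.

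\medskip
{\bf\textit{Algorithm 2. Building the subgraph $Q$}}

\medskip
{\bf Step 1.} Declare the pieces and terminals of the reserved chains used.

{\bf Step 2} {\it (Cycles).} In every link of these chains that is a ring of pieces, join the two nodes of each joint. Now all their links are cycles. For each joint of a chain except the last one, join its two terminals twice. This gives a {\em connecting cycle}.

{\bf Step 3} {\it (Locks).} Choose the locks one by one. Each time, consider the paths $u,a,v$ of $H_0$ such that $a$ is unused, $u<v$ and $[u,v]$ contains no forbidden position. Take one with the least $v-u$.

{\bf Step 4} {\it (Equations).} Choose, one by one, non-forbidden positions $\alpha_E$ and unused vertices $\beta_E$ of $H_0$. Build each $P_{E,j}$ by joining $\alpha_E$, the locks, the ends of chains and $\beta_E$ in the required order.

\medskip
Let us check that these steps can be carried out. There are $O(tL^2)$ pieces and added paths, so $O(tL^6)\le z$ nodes are used in total. In Step 2 at most $3z$ nodes must be avoided, and the definition of a hub applies.

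By the minimality in Step 3, a vertex that is unused when a lock is chosen has at most two $H_0$-neighbors in the interval of that lock. Thus an unused vertex of $H_0$, as well as each $\beta_E$, always has at most $3z+2z=5z$ forbidden $H_0$-neighbors. It therefore has at least $3z$ other ones. The non-forbidden positions form at most $z+1$ intervals of $\{1,\dots,n\}$, so two of these neighbors lie in the same interval. Since $H_0$ has at least $8z$ vertices, the next lock exists, and so do $\alpha_E$ and $\beta_E$.

To join two nodes in Step 4, let $Z$ consist of all used nodes and forbidden positions except these two. A vertex of $H_0-Z$ has at most $5z$ neighbors in $Z$, and a position has at most $z$. So the required path exists.

The components of the resulting graph $Q$ are the links, the connecting cycles and the graphs $\Theta_E=\bigcup_{j\in E}P_{E,j}$. The positions of each hub form a sparse set, so Steps 2--4 create no new pair of consecutive used positions.

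\medskip
{\bf The digraph.} Label the edges of every path $P_{E,j}$ alternately by $1,0,\dots,0,1$. Label the edges of every link and connecting cycle alternately by 0 and 1. Each edge of $Q$ belongs to a variable, namely that of its path or chain.

The perfect matchings of $\Theta_E$ are obtained by taking the edges labelled 1 on one path and those labelled 0 on the others. Hence $Q$ has a perfect matching. By (F3), the nodes outside $Q$ have a perfect matching $g$ in $\bar G$.

For any two edges $\{i,a\}$ and $\{i+1,c\}$ of $Q\cup g$, put the arc $(a,c)$ into $\Delta$, unless both edges are in $Q$ and have different labels. Call these edges the {\em tail edge} and the {\em head edge} of the arc.

The arc determines these two edges. This is clear if $a$ or $c$ is outside $Q$. Otherwise one of $a,c$ lies in a link, and the other lies in a component containing a terminal of that link. No component contains both terminals of a link, so $i$ is again determined.

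For each variable $\xi_j$ fix an equation $E\ni j$. Let $\lambda_j$ be the arc from $g(\alpha_E-1)$ to the second node of $P_{E,j}$.

\medskip
{\bf Proof of Theorem~\ref{th:main}.} By Lemma~\ref{l:frame} the system has a frame, so $\Delta$ can be constructed.

Let $\xi$ solve the set partitioning instance. The edges of $Q$ whose label equals the value of their variable form a perfect matching of $Q$. Together with $g$ they give a feasible solution. Edges at consecutive positions of $Q$ belong to the same variable, so the tour lies in $\Delta$. It contains $\lambda_j$ exactly when $\xi_j=1$. This proves (U2).

Now take any Hamiltonian circuit of $\Delta$. For an edge $w$ of $Q$, put $\out(w)=1$ if $w$ is the tail edge of an arc of the circuit, and $\out(w)=0$ otherwise. Define $\inn(w)$ by head edges in the same way. Every vertex of $X$ is entered once and left once, which gives the following facts.
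\begin{enumerate}
\item[(i)] At each vertex of $Q$, the values of $\inn$ sum to one, and so do the values of $\out$.
\item[(ii)] At a position $i$ of $Q$, the values of $\inn$ sum to one if $i-1\notin Q$. The values of $\out$ sum to one if $i+1\notin Q$.
\item[(iii)] If $i$ is a terminal, and $w$ and $w'$ are equally labelled edges at $i$ and $i+1$, then $\out(w)=\inn(w')$.
\end{enumerate}
Say that $\inn$ or $\out$ has {\em state} $\sigma$ on a set of edges if, within this set, it equals one exactly on the edges labelled $\sigma$.

No position of $\Theta_E$ follows a position of $Q$, because the ends of chains are of type $x$. By (i) and (ii), $\inn$ is a perfect matching of $\Theta_E$. So it has a state $\sigma_{E,j}$ on each path $P_{E,j}$, and
\begin{equation}\label{eq:state}
\sum_{j\in E}\sigma_{E,j}=1.
\end{equation}

By (i) and (ii), $\out$ has some state $\sigma$ on each segment of $P_{E,j}$. For a lock $u,a,v$ we cannot have $\out(\{u,a\})=\inn(\{v,a\})=1$. Indeed, the circuit would then contain the shorter circuit $a,g(u+1),\dots,g(v-1),a$, whose inner arcs are forced. In one lock of the segment the edges $\{u,a\}$ and $\{v,a\}$ have labels 1 and 0, and in the other they have labels 0 and 1. These two locks exclude both cases of $\sigma\ne\sigma_{E,j}$. Therefore $\out$ has state $\sigma_{E,j}$ on the whole of $P_{E,j}$.

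Finally, follow a chain from one end to the other. Suppose that $\out$ has state $\sigma$ on the two edges at a terminal. By (iii), $\inn$ has state $\sigma$ on the two edges at the next position, which lies on a link. By (i) and (ii), the values of $\inn$ alternate along both paths of the link leading to its other selected position. So $\inn$ has state $\sigma$ on the whole link, and by (iii) $\out$ has state $\sigma$ at its other terminal. The same argument for $\out$ carries the state across the next connecting cycle.

Hence $\out$ has the same state at both ends of every chain, and $\sigma_{E,j}$ does not depend on $E$. This common value is one exactly when the circuit contains $\lambda_j$. Now (U1) follows from~(\ref{eq:state}). Q.E.D.

\section{HARDNESS AND LOCAL SEARCH}\label{sec:ls}

\noindent For $m\ge2$ consider the set partitioning instance with equations $\xi_i+\bar\xi_i=1$ for $1\le i\le m$ and
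\begin{equation}\label{eq:quad}
\begin{gathered}
\xi^{11}_{ij}+\xi^{10}_{ij}+\bar\xi_i=1,\qquad
\xi^{11}_{ij}+\xi^{01}_{ij}+\bar\xi_j=1,\\
\xi^{11}_{ij}+\xi^{10}_{ij}+\xi^{01}_{ij}+\xi^{00}_{ij}=1
\end{gathered}
\end{equation}
for $1\le i<j\le m$. Its size is at most $5m^2$. Each Boolean vector $(\xi_1,\dots,\xi_m)$ extends to exactly one solution, and in that solution $\xi^{11}_{ij}=\xi_i\xi_j$.

Condition (U1) concerns all Hamiltonian circuits of $\Delta$, feasible or not. So hardness holds for TSPVR itself and for every neighborhood that contains its feasible tours.

\begin{theorem}\label{th:np}
Fix $\varepsilon>0$. For every sufficiently large $n$, let a $k_n$-system with $n^\varepsilon\le k_n\le n$ and at least $\ee^{\varepsilon n}M(n,k_n)$ feasible solutions be given. Let $\mathcal N_n$ be any set of Hamiltonian circuits containing all its feasible tours. Suppose that a shortest circuit in $\mathcal N_n$ can be found in polynomial time for all positive integer arc weights, not necessarily symmetric, that satisfy the triangle inequality. Then {\rm NP~$\subseteq$~P/poly}.
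\end{theorem}

{\bf Proof.} We solve the NP-hard {\sc Max Cut} problem~\cite{GJ} on simple graphs with $m$ nodes. Choose $n$, polynomial in $m$, so that Theorem~\ref{th:main} applies with $t\ge5m^2$. The system, the digraph $\Delta$ for instance~(\ref{eq:quad}) and the arcs of the variables depend only on $m$. They form the advice.

Give the arc of $\xi_i$ the weight $-\deg(i)$. Give the arc of $\xi^{11}_{ij}$ the weight 2 if $ij$ is an edge of the input graph. All other arcs of $\Delta$ get weight 0, and the arcs outside $\Delta$ get weight $m^2$. A circuit not contained in $\Delta$ has positive weight. By (U1), the weight of a circuit in $\Delta$ is minus the size of a cut. By (U2), every cut is represented in $\mathcal N_n$. So a shortest circuit in $\mathcal N_n$ gives a maximum cut.

Adding $3m^2$ to all weights preserves the optimal circuits and puts the weights into $[2m^2,4m^2]$, where the triangle inequality holds. Q.E.D.

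\medskip
For example, if $\bar G$ is $k$-regular, the system has at least $(k/\ee)^n$ solutions. Thus for $k\ge n^\varepsilon$ the theorem applies to {\em all} regular systems. These include the requisitions $X^i=\{f_1(i),\dots,f_k(i)\}$ that arise in recombination of any $k$ tours differing pairwise in every position.

Some lower bound on $k$ is necessary. Let $k$ divide $n$, cut the positions into intervals of length $k$, and give each interval its own $k$ vertices. This system has $(k!)^{n/k}$ solutions, the largest possible number. Yet dynamic programming over subsets~\cite{HK} solves it in time $2^kn^{O(1)}$, which is polynomial for $k=O(\log n)$.

\section{LINEAR PROGRAMMING MODELS}\label{sec:lp}

\noindent The {\em polytope} of a system is the convex hull of the arc incidence vectors of its feasible tours. An {\em extended formulation} of a polytope is a system of linear constraints whose solution set projects linearly onto it. For the easy system of Section~\ref{sec:form}, the assignment constraints give such a formulation with $O(nk)$ inequalities.

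\begin{theorem}
Under the assumptions of Theorem~\ref{th:main}, every extended formulation of the polytope of the system has at least $1.5^{\lfloor\sqrt{t/5}\rfloor}$ inequalities. This bound is $2^{k^{\Omega(1)}}$ and is superpolynomial in $n$.
\end{theorem}

{\bf Proof.} We use the face-and-projection argument of~\cite{FMPTW}. Let $m=\lfloor\sqrt{t/5}\rfloor$, and take the digraph $\Delta$ for instance~(\ref{eq:quad}). Setting the coordinates of all arcs outside $\Delta$ to zero defines a face of the polytope. By (U1) and (U2), this face projects onto the correlation polytope $\mathrm{conv}\{\xi\xi^{T}:\xi\in\{0,1\}^m\}$. Passing to a face or to a projection requires no new inequalities. V.~Kaibel and S.~Weltge~\cite{KW} proved that every extended formulation of the correlation polytope has at least $1.5^m$ inequalities. The last assertion follows from $t=\lfloor k^\eta\rfloor\ge L^8$. Q.E.D.

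\section{CONCLUSION}\label{sec:concl}

\noindent Up to a factor $\ee^{\varepsilon n}$ with arbitrary $\varepsilon>0$, fixing every second position gives the largest tractable $k$-systems. For polynomial-time algorithms this holds when $k\ge n^{\varepsilon}$, assuming NP~$\not\subseteq$~P/poly. For extended formulations of polynomial size it holds unconditionally once $k$ exceeds a power of $\log n$ depending on $\varepsilon$.

Our locks use the orientation of arcs, so the case of symmetric weights is left open. It would also be interesting to know whether, for $k=n$, the factor $\ee^{\varepsilon n}$ can be lowered to $\exp(n^{\varepsilon})$.

\section*{APPENDIX}

\noindent Both proofs below adapt known techniques. The first uses region growing for directed feedback sets~\cite{LR,Se}. The second finds an expanding subgraph by maximizing a modified density, in the manner of~\cite{KS,SS}.

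\medskip
{\bf Proof of Lemma~\ref{l:cycles}.} Suppose the lemma fails, and let $g$ be any perfect matching of the subgraph. Form a digraph on its positions, with an arc $(i,j)$ whenever $i\ne j$ and $\{i,g(j)\}$ is an edge. The directed cycles correspond to the alternating cycles of $g$. Put $\ell=\lfloor L^4/4\rfloor$, and delete a maximal family of disjoint directed cycles of length at most $2\ell$. By assumption, at most $n/L^2$ positions are deleted. No cycle of length at most $2\ell$ remains.

We destroy the remaining cycles recursively. In a current subdigraph with $m\ge2$ nodes, pick a node $v$. The balls of radius $\ell$ out of $v$ and into $v$ share only $v$. So one of them, say the first, has at most $(m+1)/2$ nodes. Let $A_j$ be the ball of radius $j$ out of $v$. Since $(1+5/L^3)^\ell>n$, some $j<\ell$ satisfies
\[
|A_{j+1}\setminus A_j|\le5|A_j|/L^3.
\]
Delete $A_{j+1}\setminus A_j$ and charge the deleted nodes evenly to $A_j$. Every surviving cycle lies inside $A_j$ or outside $A_{j+1}$, and we continue in these two subdigraphs.

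Each time a node is charged, the quantity $m-1$ for its subdigraph is at least halved. So a node is charged at most $L+1$ times, and $O(n/L^2)$ positions are deleted in all. The remaining digraph is acyclic. Hence $g$ is the only perfect matching that contains the edges of $g$ at the deleted positions.

Thus every perfect matching is determined by a set of $O(n/L^2)$ edges. There are only $n^{O(n/L^2)}=\ee^{o(n)}$ such sets, a contradiction. Q.E.D.

\medskip
{\bf Proof of Lemma~\ref{l:hub}.} Put $\theta=1/\log_2(2n)$. Among the nonempty subgraphs, choose $H$ maximizing the number of edges divided by $h^{1+\theta}$, where $h$ is the number of nodes. Let $H$ have $dh$ edges. The given graph has at most $2n$ nodes and $(2n)^\theta=2$, so $d\ge zL^2/4$.

By maximality, any $x$ nodes of $H$ span at most $dx(x/h)^\theta\le dx$ edges. Applying this to the complement of a set $A$ shows that $A$ is incident with at least $d|A|$ edges. In particular, the minimum degree is at least $d\ge8z$.

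Let $Z$ be as in the definition of a hub. Let $A$ be a set of nodes of $H-Z$, and let $A^+$ consist of $A$ and its neighbors in $H-Z$. An edge incident with $A$ either lies inside $A^+$ or ends in $Z$. So if $|A^+|\le h/2$, then
\[
d|A|\le2^{-\theta}d|A^+|+5z|A|,
\]
and therefore
\[
|A^+|\ge2^\theta\Bigl(1-\frac{20}{L^2}\Bigr)|A|\ge\Bigl(1+\frac1{2L}\Bigr)|A|.
\]
It follows that around each node of $H-Z$ some ball of radius $O(L^2)$ has more than $h/2$ nodes. Any two such balls meet, which gives a path with at most $L^3$ nodes. Taking $Z=\emptyset$ shows that $H$ is connected, so it lies in a single block. Q.E.D.

\end{document}
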